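# Split Random Maxout Features: Half a Derivative per Linear Piece

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the $m^{-1/2}$ approximation rate of $m$ random maxout features with pool size $q$ can be improved on the sphere $\mathbb S^{d-1}$. For Gaussian pools, and for every other rotation-invariant law, the exponent is at most the ReLU exponent $\frac12+\frac{3}{2(d-1)}$, whatever $q$ is ($d\ge5$). We construct random maxout features that pass this barrier by pooling over disjoint blocks of coordinates. For $q\ge3$ and $d\ge\max\{3,(q-1)(q-2)\}$ they attain the exponent $\frac12+\frac{q}{2(d-1)}$ on the Sobolev space $H^{(d+q-1)/2}$, which is optimal among all feature maps. Conversely, no maxout network with pool size $q$, even fully trained, exceeds $\frac12+\frac{q}{2(d-q+2)}$ on a generic smooth target. It follows that the smallest pool size achieving the optimal rate on $H^{(d+q-1)/2}$ is exactly $q$.

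## 1 Introduction

A random feature method draws a hidden layer once and fits only the output weights. Its cost depends on how many features are needed to approximate the target. Mroueh, Rennie and Goel [1] proposed taking the features to be maxout units [2],
$$\phi(x,W)=\max_{j=1,\dots,q}\langle w_j,x\rangle ,$$
with independent standard Gaussian vectors $w_j\in\mathbb R^d$. Following [3], they bound the approximation error of $m$ features by a multiple of $m^{-1/2}$. The pool size $q$ enters only the constant. We ask whether a larger pool can improve the exponent.

**Approximation with Random Features.** As in [1], inputs lie on the unit sphere and units have no bias. We write $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure $\sigma$, and $H^r$ for the Sobolev space on the sphere. Functions on the sphere are identified with their positively 1-homogeneous extensions. The dimension $d\ge3$ and the pool size are fixed, and $m$ grows.

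Any $m$ features are orthogonal to some nonzero spherical polynomial of degree $O(m^{1/(d-1)})$. Hence no feature map approximates the unit ball of $H^r$ at a rate better than $m^{-r/(d-1)}$. We call this the *optimal rate*.

**The Saturation Barrier.** ReLU features correspond to $q=2$. They attain the optimal rate for even targets when $r\le(d+2)/2$ [4, 5]. At that point they saturate, and more smoothness gives no better rate [6]. The known ways past this threshold with one fixed hidden layer use smoother activations [5, 7]. A maxout unit has the same kinks as a ReLU, so one might expect the same threshold for every $q$.

**Contributions.** This expectation is correct for the features of [1] and false for maxout features in general.

- We construct *split* random maxout features. They attain the optimal rate up to $r=(d+q-1)/2$, with a logarithmic loss that disappears when the units are well chosen (Theorem 1).
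- No rotation-invariant law beats the ReLU exponent, for any pool size and any nonlinear target (Theorem 2).
- We prove a lower bound for arbitrary weights (Theorem 3). It shows that the gain of split features over the exponent $1/2$ is optimal within a factor $(d-1)/(d-q+2)$, and it determines the necessary pool size exactly (Corollary 1).

Section 2 presents the construction. Section 3 gives the lower bounds and the consequences for learning. Section 4 discusses earlier work, and Section 5 compares the exponents. The proofs are in the appendices.

## 2 Split Random Maxout Features

Let $q\ge3$ and $k=q-1$. Split $x\in\mathbb R^d$ into blocks $x_1,\dots,x_k$ whose dimensions $b_1,\dots,b_k$ differ by at most one. Call $(d,q)$ *admissible* if $d\ge3$ and
$$d \bmod k\ \le\ \lfloor d/k\rfloor .$$
The last inequality holds whenever $k$ divides $d$, and whenever $d\ge(q-1)(q-2)$.

**Definition 1 (Split Random Maxout Features).** For $w=(w_1,\dots,w_k)\in\mathbb R^d$, let
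$$\psi_w(x)=\max\big(0,\langle w_1,x_1\rangle,\dots,\langle w_k,x_k\rangle\big).$$
Fix rotations $U_1,\dots,U_J\in SO(d)$. A *split unit* is a function $x\mapsto\psi_w(U_jx)$. It is a maxout unit with pool size $q$. Draw split units $h_1,\dots,h_m$ independently, with $j$ uniform in $\{1,\dots,J\}$ and $w$ an independent standard Gaussian vector scaled to unit length. The feature map is
$$\Phi(x)=m^{-1/2}\big(h_1(x),\dots,h_m(x)\big).$$

**Theorem 1 (Optimal Rates for Split Features).** *Let $(d,q)$ be admissible and $s=(d+q-1)/2$. There is $J=J(d,q)$ such that, for Haar-almost every $U_1,\dots,U_J$, the following hold with a constant $C$ depending only on $d$, $q$ and the rotations.*

*(i) Let $m\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $f\in H^s$ there is $\alpha\in\mathbb R^m$ with $\|\alpha\|_2\le C\|f\|_{H^s}$ and*
$$\|f-\langle\alpha,\Phi\rangle\|\le C\Big(\frac{\log(m/\delta)}{m}\Big)^{\frac12+\frac{q}{2(d-1)}}\|f\|_{H^s}.$$

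*(ii) For every $m\ge1$ there are $m$ split units whose span $V_m$ satisfies*
$$\operatorname{dist}(f,V_m)\le C\,m^{-r/(d-1)}\|f\|_{H^r}\qquad\text{for all }0<r\le s,\ f\in H^r .$$

*Proof.* See Appendix A. ∎

### 2.1 Discussion of the Split Features

The exponent in (i) equals $s/(d-1)$, so it is optimal. Three cases help to place it.

1. For $q=3$ it is the ReLU exponent, now without a parity restriction on the target.
2. For $q=2t+1$ it is the saturation exponent of the activation $\mathrm{ReLU}^t$ [5, 6], although split units are piecewise linear.
3. For $q=d+1$ the blocks are single coordinates, and the exponent is $d/(d-1)>1$.

Here is the informal reason for the gain. A maxout unit is singular where two linear forms tie, more mildly singular where three tie, and so on. In a Gaussian pool, each two-way tie lies on a hyperplane with $d-1$ free parameters, and these strongest singularities set the rate. In a split pool, a tie among $j$ blocks involves only about $jd/k$ parameters, so it is cheap to resolve. Only ties that involve all the blocks can depend on all the parameters, and they are the mildest.

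The rotations must be shared among the units. A fresh Haar rotation for each unit would make the law rotation invariant, and the gain would be lost by Theorem 2.

**Remark 1 (Euclidean Domains).** Let $g\in H^r(D)$, where $D\subset\mathbb R^n$ is a bounded Lipschitz domain and $(n+1,q)$ is admissible. Extend $g$ with compact support. Apply (ii) to the function equal to $t\,g(y/t)$ at $(y,t)$ for $t>0$, and to zero elsewhere. Restricting to $t=1$ gives $m$ fixed maxout units with biases that attain the rate $m^{-r/n}$ for all $r\le(n+q)/2$. The corresponding range for ReLU units is $r\le(n+3)/2$ [5, 8, 9].

## 3 Limits of Learning with Maxout Features

Let $\Pi_n$ be the projection onto the space $\mathcal H_n$ of spherical harmonics of degree $n$. Thus $\Pi_1f$ is the linear part of $f$.

**Theorem 2 (Rotation-Invariant Pools Saturate).** *Let $d\ge5$ and $q\ge2$. Let $W^1,\dots,W^m$ be i.i.d. pools of size $q$, with a law invariant under simultaneous rotation of the $q$ vectors. Then for every $f\in L^2(\sigma)$,*
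$$\Big(\mathbb E\min_{\alpha\in\mathbb R^m}\Big\|f-\sum_{\ell=1}^m\alpha_\ell\,\phi(\cdot,W^\ell)\Big\|^2\Big)^{1/2}\ge c\,m^{-\frac12-\frac{3}{2(d-1)}}\,\|f-\Pi_1f\| ,$$
*where $c>0$ depends only on $d$ and $q$.*

The proof is in Appendix B. The target class of [1] contains a nonzero constant function. So Theorem 2 caps the exponent in any improvement of their approximation lemma, even if their bound on the output weights is dropped.

For arbitrary weights, put $f^\flat(x)=\frac12\big(f(x)-(-1)^qf(-x)\big)$. This is the even part of $f$ when $q$ is odd, and the odd part when $q$ is even.

**Theorem 3 (Lower Bound for All Weights).** *Let $3\le q\le d+1$, and let $f\in C^\infty(\mathbb S^{d-1})$ with $f^\flat$ not linear. There is $c=c(f,d,q)>0$ such that, for all $m\ge1$, all pools $W^\ell$ of size $q$ and all real $\alpha_\ell$,*
$$\Big\|f-\sum_{\ell=1}^m\alpha_\ell\,\phi(\cdot,W^\ell)\Big\|\ge c\,m^{-\frac12-\frac{q}{2(d-q+2)}} .$$

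The proof is in Appendix C.

**Corollary 1 (The Necessary Pool Size).** *Let $q\ge3$ and $d\ge\max\{3,(q-1)(q-2)\}$. Fixed units of pool size $q$ attain the optimal rate on $H^{(d+q-1)/2}$. Networks of smaller pool size, with all weights trained, miss that rate by a power of $m$ on every smooth target whose even and odd parts are both nonlinear.*

*Proof.* The first claim is Theorem 1(ii). For the second, it suffices to treat pool size $q-1$, since vectors may be repeated. If $q=3$, such a network has linear odd part, so its error does not tend to zero. If $q\ge4$, apply Theorem 3 with $q-1$. The inequality $\frac{q-1}{d-q+3}<\frac q{d-1}$ is equivalent to $d>q^2-4q+1$, which holds. ∎

**Remark 2 (Learning with Split Features).** Take $N$ samples and an $L$-Lipschitz loss with values in $[0,1]$, as in [1]. Assume that the input law has density at most $\Gamma$ with respect to $\sigma$. Minimize the empirical risk over $\{\langle\alpha,\Phi\rangle:\|\alpha\|_2\le CB\}$. Since $\|\Phi(x)\|_2\le1$, this class has Rademacher complexity at most $CB/\sqrt N$. By Theorem 1(i), with probability at least $1-2\delta$, the excess risk over $\{\|f\|_{H^s}\le B\}$ is
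$$O\bigg(\frac{LB+\sqrt{\log(2/\delta)}}{\sqrt N}+LB\sqrt\Gamma\Big(\frac{\log(m/\delta)}m\Big)^{\frac{d+q-1}{2(d-1)}}\bigg).$$
On this Sobolev ball, $O(N^{(d-1)/(d+q-1)}\log N)$ features therefore give excess risk $O(N^{-1/2})$. An $m^{-1/2}$ approximation bound calls for order $N$ features.

**Remark 3.** We do not use the kernel formula in Theorem 1 of [1], which fails for $q\ge2$. At orthogonal unit inputs the two outputs of a Gaussian unit are independent with positive mean, whereas that formula gives zero.

## 4 Related Work

**Optimal Rates for Ridge Units.** Optimal Sobolev rates up to the critical smoothness of the activation were proved by Petrushev [8], by Mao, Siegel and Xu [9], and, for fixed and random $\mathrm{ReLU}^t$ units, by Liu, Mao and Xu [5]. Bach [4] obtained random feature rates from the spectrum of the kernel. Analytic activations are treated in [7]. To our knowledge, Theorem 1 is the first result giving the optimal Sobolev rate beyond the ReLU threshold for one hidden layer of maxout units of bounded pool size.

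**Saturation and Lower Bounds.** The exponent $\frac12+\frac3{2(d-1)}$ appears in the lower bound of Bourgain, Lindenstrauss and Milman [10] for approximating the ball by zonotopes. Mao and Xu [6] proved saturation for $\mathrm{ReLU}^t$ units with antipodally quasi-uniform weights, which is the closest predecessor of Theorem 2. Worst-case Sobolev bounds for sums of multivariate ridge functions are given in [11], whereas Theorem 3 concerns individual smooth targets. Theorem 3 uses the whole sphere and the absence of biases. On bounded Euclidean domains, trained ReLU networks approximate very smooth targets faster [12].

**Tools.** Our use of Radon inversion follows the idea of [9], here applied in each block. The frequency count in Lemma 1 is a hyperbolic cross argument [13]. Passing from leverage scores to random features is Bach's method [4], and the logarithm is removed by a theorem of Dolbeault, Krieg and Ullrich [14]. Appendix B uses a Rellich identity, the Cassels–Montgomery argument with the Fejér kernel [15], and leave-one-out exchangeability of the kind used in [16]. Appendix C adapts Bakhvalov's bump-function method for quadrature lower bounds.

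## 5 Numerical Illustration

The table evaluates the proved exponents for $d=12$. An entry $a$ refers to the rate $m^{-a}$.

| | $q=3$ | $q=4$ | $q=5$ | $q=7$ |
|---|---|---|---|---|
| Gaussian pools, at most (Theorem 2) | 0.636 | 0.636 | 0.636 | 0.636 |
| Split pools, attained (Theorem 1) | 0.636 | 0.682 | 0.727 | 0.818 |
| Trained pools, at most (Theorem 3) | 0.636 | 0.700 | 0.778 | 1.000 |

These results concern exponents in fixed dimension. The constants and the number $J$ given by the proof are large, and we make no claim about practical performance. For $C^\infty$ targets and $q\ge4$, the exact exponent between Theorems 1 and 3 remains open.

## Appendix A. Proof of Theorem 1

Implied constants depend on $d$ and $q$, and on the rotations once these are chosen. Put
$$\beta=\frac{k+1}{d-1},\qquad p=\frac1{1+\beta}=\frac{d-1}{2s}\ge\frac13,\qquad M=8d+2 .$$
Up to a positive scalar, almost every $w$ belongs to
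$$\Omega=\{w:\ w_i=e^{u_i}\theta_i,\ \theta_i\in\mathbb S^{b_i-1},\ u_k=0\}.$$
Write $|u|=\max_i|u_i|$, and let $d\theta$ be the uniform probability measure on the product of spheres. On $\Omega$ define
$$d\nu=d\theta\,du_1\cdots du_{k-1},\qquad d\mu=e^{-M|u|}d\nu,\qquad \Sigma=\int\psi_w\otimes\psi_w\,d\mu .$$
Since $\|\psi_w\|\le e^{|u|}$, the operator $\Sigma$ is trace class on $L^2(\sigma)$.

Lemmas 1 and 2 show that the spectrum of $\Sigma$ decays quickly. Lemmas 3 and 4 show that split units nevertheless represent all of $H^s$.

**Lemma 1 (Width of the Split Units).** *For every $N\ge1$ there is a subspace $V\subset L^2(\sigma)$ of dimension at most $N$ with*
$$\int_{|u|\le1}\operatorname{dist}^2(\psi_w,V)\,d\nu\lesssim N^{-\beta}.$$

*Proof.* In this proof, $x$ is uniform on the product of the unit balls of the blocks. On 1-homogeneous functions this gives an equivalent $L^2$ norm.

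*Periodic parameters.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\Theta_i:\mathbb T^{b_i-1}\to\mathbb S^{b_i-1}$ be the smooth surjection given by spherical coordinates. If $b_i=1$, treat the two values $\Theta_i=\pm1$ separately. For $t_i=(v_i,u_i)\in\mathbb R^{b_i}$, put $w_i(t)=e^{u_i}\Theta_i(v_i)$.

Choose a smooth $\chi$ supported in $(-2,2)^{k-1}$ and equal to 1 on $[-1,1]^{k-1}$. With $u'=(u_i-u_k)_{i<k}$, the function $\chi(u')e^{-u_k}\psi_{w(t)}(x)$ depends only on $(x,v,u')$. Let $\Psi(x,t)$ be its $2\pi$-periodization in $u'$.

Then $\Psi$ is defined for $t\in\mathbb T^d$ and is unchanged by a common shift of all the $u_i$. Each $\Theta_i$ is Lipschitz and onto, so the image of Lebesgue measure dominates a multiple of the uniform measure. It therefore suffices to bound $\int_{\mathbb T^d}\operatorname{dist}^2(\Psi(\cdot,t),V)\,dt$.

*Mixed differences.* Let $\Delta_i$ be the difference in $t_i$ with a step of length $\varepsilon_i\le\pi$, and let $\Delta_I=\prod_{i\in I}\Delta_i$. We claim that for nonempty $I$,
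$$\mathbb E_x|\Delta_I\Psi|^2\lesssim\Big(\min_{i\in I}\varepsilon_i\Big)\prod_{i\in I}\varepsilon_i .\tag{1}$$

First consider $\psi_{w(t)}$ for $t$ in a bounded set. Let $y_i,y_i'$ be the values of $\langle w_i,x_i\rangle$ before and after the step, so that $|y_i-y_i'|\lesssim\varepsilon_i$. The identity
$$\max(0,y_1,\dots,y_k)=\int_0^\infty\Big(1-\prod_i\mathbf 1[y_i\le r]\Big)dr$$
shows that $|\Delta_I\psi|$ is at most the length of the intersection, over $i\in I$, of the intervals with endpoints $y_i,y_i'$.

Let $j\in I$ have the smallest step. The length is $O(\varepsilon_j)$, and it vanishes unless $|y_i-y_j|\lesssim\varepsilon_i$ for all $i\in I$. The $y_i$ are independent with bounded densities. Hence $\mathbb E_x|\Delta_I\psi|^2\lesssim\varepsilon_j^2\prod_{i\in I\setminus\{j\}}\varepsilon_i$, which is the bound in (1).

On bounded sets, $\Psi$ is a finite sum of translates of $\psi_{w(t)}$ multiplied by smooth functions of $t$. In the discrete Leibniz rule, each $\Delta_i$ falling on a smooth factor contributes $O(\varepsilon_i^2)$ to the squared norm. This preserves the bound and proves (1).

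*Frequency boxes.* Expand $\Psi=\sum_{n\in\mathbb Z^d}c_n(x)e^{\mathrm i\langle n,t\rangle}$, with blocks $n_i\in\mathbb Z^{b_i}$. For $\mathbf j\in\mathbb N_0^k$, define the box $Q_{\mathbf j}$ by requiring $n_i=0$ if $j_i=0$, and $2^{j_i-1}\le|n_i|_\infty<2^{j_i}$ otherwise.

In each block with $j_i\ge1$, take a step $\pi2^{-j_i}$ along a coordinate axis. For each $n\in Q_{\mathbf j}$, one of the boundedly many choices of axes makes every difference multiplier at least $\sqrt2$ in modulus. Parseval's identity and (1) give
$$\sum_{n\in Q_{\mathbf j}}\|c_n\|^2\lesssim2^{-E(\mathbf j)},\qquad E(\mathbf j)=\sum_ij_i+\max_ij_i .$$
By shift invariance, $c_n=0$ unless the frequencies of $u_1,\dots,u_k$ sum to zero. This determines one coordinate in the block with the largest $j_i$. So the number of nonzero coefficients in $Q_{\mathbf j}$ is
$$O(2^{D(\mathbf j)}),\qquad D(\mathbf j)=\sum_ib_ij_i-\max_ij_i .$$

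*Counting.* Write $d=kb+b'$ with $0\le b'<k$. Admissibility says that $b'\le b$. For a nonempty proper subset $I$ of the blocks, $b_I:=\sum_{i\in I}b_i\le|I|b+b'$. Hence
$$\frac{b_I-1}{|I|+1}\le b-\frac{b-b'+1}{|I|+1}<b-\frac{b-b'+1}{k+1}=\frac1\beta .$$
Thus $|I|+1-\beta(b_I-1)$ is at least some $\eta>0$ for all such $I$, and it is zero for the full set.

Summing over the nonempty level sets $I_l=\{i:j_i\ge l\}$, $l\ge1$, we have $E=\sum_l(|I_l|+1)$ and $D=\sum_l(b_{I_l}-1)$. Therefore
$$E(\mathbf j)\ge\beta D(\mathbf j)+\eta\,\omega(\mathbf j),\qquad \omega(\mathbf j)=\max_ij_i-\min_ij_i .$$

Let $V$ be spanned by the real and imaginary parts of the coefficients in the boxes with $D\le R-\eta\omega/(2\beta)$. Write $\mathbf j=\mathbf j'+a(1,\dots,1)$ with $\min_i j'_i=0$. For fixed $\mathbf j'$, increasing $a$ by one leaves $\omega$ unchanged and increases $D$ by $d-1$. Summing the geometric series in $a$ gives
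$$\dim V\lesssim\sum_{\mathbf j'}2^{R-\eta\omega(\mathbf j')/(2\beta)}\lesssim2^R,\qquad
\sum_{\text{omitted }\mathbf j}2^{-E(\mathbf j)}\lesssim\sum_{\mathbf j'}2^{-\beta R-\eta\omega(\mathbf j')/2}\lesssim2^{-\beta R}.$$
Take $2^R$ to be a small constant multiple of $N$. ∎

The leverage score $\langle\psi_w,(\Sigma+\lambda)^{-1}\psi_w\rangle$ does not depend on $\theta$, because $\mu$ is invariant under orthogonal maps within the blocks. Denote it by $\Lambda_\lambda(u)$.

**Lemma 2 (Leverage Scores).** *For all $\lambda>0$ and all $u$,*
$$e^{-M|u|}\Lambda_\lambda(u)\lesssim\lambda^{-p}e^{-2d|u|}.$$
*The decreasing eigenvalues of $\Sigma$ satisfy $\lambda_j\lesssim j^{-1-\beta}$.*

*Proof.* On 1-homogeneous functions, let $T_uf(x)=f(e^{u_1}x_1,\dots,e^{u_k}x_k)$. This operator is invertible and shifts the parameter of a split unit by $u$. Computing norms on the unit ball, changing variables and using homogeneity gives $\|T_u\|^2\le e^{(2d+2)|u|}$. The triangle inequality in the weight of $\mu$ gives $T_u\Sigma T_u^*\preceq e^{M|u|}\Sigma$. Hence
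$$\Sigma+\lambda\succeq e^{-M|u|}\,T_u\big(\Sigma+\lambda e^{6d|u|}\big)T_u^* .$$
Inverting this inequality yields
$$\Lambda_\lambda(u+u')\le e^{M|u|}\Lambda_{\lambda e^{6d|u|}}(u').\tag{2}$$

Let $\Sigma_0=\int_{|u|\le1}\psi_w\otimes\psi_w\,d\nu$, so that $\Sigma_0\preceq e^M\Sigma$. Take $u=-u'$ in (2), use that $\Lambda_\lambda$ decreases in $\lambda$, and integrate over $|u'|\le1$. By Lemma 1, the eigenvalues of $\Sigma_0$ after the $N$th sum to $O(N^{-\beta})$. So
$$\Lambda_\lambda(0)\lesssim\operatorname{tr}\big[\Sigma_0(\Sigma_0+\lambda)^{-1}\big]\lesssim N+N^{-\beta}/\lambda .$$
For $\lambda\le1$, choose $N=\lceil\lambda^{-p}\rceil$. For $\lambda>1$, use $\Lambda_\lambda(0)\le1/\lambda$. In both cases $\Lambda_\lambda(0)\lesssim\lambda^{-p}$.

Now (2) with $u'=0$ gives the first claim, since $6dp\ge2d$. Integrating it against $\nu$ gives $\sum_j\lambda_j/(\lambda_j+\lambda)\lesssim\lambda^{-p}$. At $\lambda=\lambda_j$ the left side is at least $j/2$, which gives the second claim. ∎

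For the representation we first treat the range of one differential operator. It is chosen to make the representing density small near degenerate weights. Let $A=4d+4$, let $(t)_A=t(t-1)\cdots(t-A+1)$, and define
$$D_i=\langle x_i,\nabla_{x_i}\rangle,\qquad P=\prod_{i=1}^k(D_i)_A\,(-b_i-D_i)_A .$$
The $D_i$ commute with each other and with dilations. Acting on 1-homogeneous functions, $P$ is thus a differential operator on the sphere, of order $n_0=2kA$.

**Lemma 3 (Integral Representation).** *For every $g\in H^{s+n_0}$ there is $a\in L^2(\mu)$ with*
$$Pg=\int a(w)\,\psi_w\,d\mu(w),\qquad\|a\|_{L^2(\mu)}\lesssim\|g\|_{H^{s+n_0}} .$$

*Proof.* The construction is linear in $g$, and $a\mapsto\int a\psi_w\,d\mu$ is bounded into $L^2(\sigma)$. By density we may take $g$ smooth.

Let $F(x)=\chi(|x|)g(x)$, where $\chi\in C_c^\infty(\frac12,1)$ and $\int\chi(r)\,dr/r=1$. Then $\|F\|_{H^{s+n_0}(\mathbb R^d)}\lesssim\|g\|_{H^{s+n_0}}$. Also $g(x)=\int_0^\infty F(rx)r^{-2}dr$, so
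$$Pg(x)=\int_0^\infty(PF)(rx)\,r^{-2}dr .\tag{3}$$

*Radon inversion in each block.* For $t\in\mathbb R^k$, write $t\theta=(t_i\theta_i)_i$ and $\theta\cdot x=(\langle\theta_i,x_i\rangle)_i$. Under the Fourier transform, $-b_i-D_i$ becomes $\langle\xi_i,\nabla_{\xi_i}\rangle$. Moreover $(t\partial_t)_A=t^A\partial_t^A$. Fourier inversion in blockwise polar coordinates therefore gives
$$PF(x)=\int H_\theta(\theta\cdot x)\,d\theta,\qquad H_\theta=\Big(\prod_iy_i^A\partial_{y_i}^A\Big)G_\theta ,$$
where $G_\theta$ is the real smooth function on $\mathbb R^k$ with
$$\widehat G_\theta(t)=c\,\Big(\prod_i|t_i|^{b_i-1}t_i^A\partial_{t_i}^A\Big)\big[\widehat F(t\theta)\big]$$
and $c$ is a normalizing constant.

Let $\alpha,\gamma$ be multi-indices with $\alpha_i\le2A-1$ and $\gamma_i\ge A$. The function $|t_i|^{b_i-1}t_i^{A+\gamma_i}$ is of class $C^{2A-1}$. By the Leibniz rule, the Fourier transform of $y^\alpha\partial^\gamma G_\theta$ is bounded by
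$$C_\gamma\prod_i|t_i|^{b_i-1}\,(1+\|t\|_2)^{kA+\sum_i\gamma_i}\sum_{|\kappa|\le3kA}\big|(\partial^\kappa\widehat F)(t\theta)\big| .$$
This is integrable, so $H_\theta$ and all its derivatives tend to zero at infinity.

Suppose in addition that all $\gamma_i\le A+1$. Square the bound and use one factor $\prod_i|t_i|^{b_i-1}$ as the polar Jacobian. The other is at most $(1+\|t\|_2)^{d-k}$. Since $2s=d+k$ and $F$ is supported in the unit ball,
$$\iint|y^\alpha\partial^\gamma G_\theta|^2dy\,d\theta\lesssim\sum_{|\kappa|\le3kA}\int(1+|\xi|)^{d+k+4kA}|\partial^\kappa\widehat F|^2d\xi\lesssim\|g\|^2_{H^{s+n_0}} .$$

Let $\rho_\theta=\partial_1\cdots\partial_kH_\theta$. It is a combination of terms $y^\alpha\partial^\gamma G_\theta$ with $\alpha_i\in\{A-1,A\}$ and $\gamma_i\in\{A,A+1\}$. Multiplying by $\prod_iy_i^{\pm(A-1)}$ keeps every $\alpha_i$ in $[0,2A-1]$. With $T(\tau)=\prod_i\max(\tau_i,1/\tau_i)$, we obtain
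$$\int\!\!\int_{\mathbb R_+^k}\rho_\theta(\tau)^2\,T(\tau)^{2A-2}\,d\tau\,d\theta\lesssim\|g\|^2_{H^{s+n_0}} .\tag{4}$$
By Cauchy–Schwarz, $|\rho_\theta|T$ is integrable. This justifies the changes in the order of integration below.

*From orthants to maxima.* Fix $x$ with all blocks nonzero. Reversing the sign of one $\theta_i$ leaves $H_\theta(\theta\cdot x)$ unchanged. We may thus restrict to $\theta\cdot x\in\mathbb R_+^k$ at the price of a factor $2^k$. Since $H_\theta$ vanishes on the coordinate hyperplanes,
$$PF(x)=2^k\int\!\!\int_{\mathbb R_+^k}\rho_\theta(\tau)\prod_i\mathbf 1\big[\langle\theta_i,x_i\rangle>\tau_i\big]\,d\tau\,d\theta .$$
For each $i$ we have $\int_0^\infty\rho_\theta\,d\tau_i=0$, because $(\prod_{j\ne i}\partial_j)H_\theta$ vanishes at $\tau_i=0$ and at infinity. So any product that omits one of the indicators integrates to zero.

By inclusion–exclusion, we may therefore replace the indicator of the intersection of the $k$ events by $(-1)^{k+1}$ times the indicator of their union. The union is the event $\psi_{\theta/\tau}(x)>1$, where $\theta/\tau=(\theta_i/\tau_i)_i$. Since $\int_0^\infty\mathbf 1[r\psi>1]\,r^{-2}dr=\psi$ for $\psi\ge0$, equation (3) becomes
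$$Pg=(-1)^{k+1}2^k\int\!\!\int_{\mathbb R_+^k}\rho_\theta(\tau)\,\psi_{\theta/\tau}\,d\tau\,d\theta .$$

*Removing the scale.* Substitute $\tau_i=e^{v-u_i}$ with $u_k=0$. Then $\psi_{\theta/\tau}=\tau_k^{-1}\psi_w$ with $w\in\Omega$, and the representation holds with
$$a(w)=(-1)^{k+1}2^ke^{M|u|}\int_{\mathbb R}\rho_\theta(\tau)\,\tau_k^{-1}\prod_i\tau_i\,dv .$$
Apply Cauchy–Schwarz with the weight $e^{|v|}$. Each of $\tau_k^{-1}$, $\prod_i\tau_i$, $e^{|v|}$ and $e^{|u|}$ is at most $T$, so
$$\int a^2d\mu\lesssim\iint\rho_\theta^2\,\tau_k^{-2}\Big(\prod_i\tau_i\Big)e^{|v|+M|u|}\,d\tau\,d\theta\le\iint\rho_\theta^2\,T^{M+4}\,d\tau\,d\theta .$$
Since $M+4=2A-2$, estimate (4) completes the proof. ∎

**Lemma 4 (Finitely Many Rotations Suffice).** *There is $J=J(d,q)$ such that, for almost every $U_1,\dots,U_J$, each $f\in H^s$ can be written as*
$$f=\sum_{j=1}^J(Pg_j)\circ U_j,\qquad\|g_j\|_{H^{s+n_0}}\lesssim\|f\|_{H^s}.$$

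*Proof.* Let $R_Uf=f\circ U$, let $P^*$ be the formal adjoint of $P$ in $L^2(\sigma)$, and set
$$\mathcal L_U=R_UPP^*R_U^{-1},\qquad\mathcal L=\int_{SO(d)}\mathcal L_U\,dU .$$
The operator $\mathcal L$ commutes with rotations. By Schur's lemma it acts on $\mathcal H_n$ as a scalar $\pi_n\ge0$.

*Every $\pi_n$ is positive.* Let $g$ and $h$ be homogeneous of degrees $1$ and $-d-1$. The vector field $gh\,x_i$ is homogeneous of degree $1-d$, so its flux is the same through all centered spheres. Its divergence, $b_igh+hD_ig+gD_ih$, thus has spherical mean zero. The adjoint of $D_i$ is therefore $-b_i-D_i$, acting on the extension of degree $-d-1$. This substitution leaves the formula for $P$ unchanged.

For a nonzero harmonic polynomial $Y$, homogeneous of degree $n$, it follows that $P^*Y$ is the restriction to the sphere of
$$P\big(Y|x|^{-n-d-1}\big)=|x|^{-n-d-1-2n_0}\Big(c\,Y\prod_i|x_i|^{4A}+|x|^2Q\Big),$$
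where $c\neq0$ and $Q$ is a polynomial. The polynomial $|x|^2$ is prime in $\mathbb R[x]$. It divides no nonzero harmonic polynomial, and it divides no $|x_i|^2$ because $k\ge2$. Hence $P^*Y\ne0$ for every such $Y$, and $\pi_n>0$.

*Growth of $\pi_n$.* At an orthonormal pair $(x,\xi)$, the principal symbol of $\mathcal L$ is
$$\int\prod_i\big\langle(Ux)_i,(U\xi)_i\big\rangle^{4A}\,dU .$$
Since $k\ge2$, there is an orthonormal pair with all $x_i\neq0$ and $\xi_i=c_ix_i$, $c_i\neq0$. The group $SO(d)$ is transitive on orthonormal pairs, so the integral is positive.

Thus $\mathcal L$ is elliptic of order $2n_0$. The elliptic estimate $\|Y\|_{H^{2n_0}}\lesssim\|\mathcal LY\|+\|Y\|$, together with $\pi_n>0$, gives $\pi_n\gtrsim(1+n)^{2n_0}$. So $\mathcal L^{-1}:H^s\to H^{s+2n_0}$ is bounded.

*Replacing the integral by a sum.* Each $\mathcal L_U$ is a polynomial of bounded degree in the operators $x^a\partial/\partial x^{a'}$, $1\le a,a'\le d$, and their adjoints. Its coefficients are polynomials in the entries of $U$. Hence the $\mathcal L_U$ span a space of finite dimension $J$, and this space contains $\mathcal L$.

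A nonzero real-analytic function on $SO(d)$ vanishes only on a null set. So a Haar-random $\mathcal L_U$ almost surely avoids any given proper subspace, and $J$ independent ones almost surely form a basis. Write $\mathcal L=\sum_jc_j\mathcal L_{U_j}$ and take $g_j=c_jP^*R_{U_j}^{-1}\mathcal L^{-1}f$. ∎

We use two results from [14], in the following forms.

**(F1)** [14, Lemma 16, after Mendelson and Pajor]. Let $y_1,\dots,y_n$, $n\ge3$, be i.i.d. in a separable Hilbert space, with $\|y_\ell\|^2\le B$ for some $B\ge1$ and $\|\mathbb E\,y_1\otimes y_1\|\le1$. Then $\|\frac1n\sum_\ell y_\ell\otimes y_\ell-\mathbb E\,y_1\otimes y_1\|\le\frac12$ with probability at least $1-2ne^{-n/(168B)}$.

**(F2)** [14, Theorem 1]. Consider a separable reproducing kernel Hilbert space whose kernel has finite trace with respect to $\mu$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of its embedding into $L^2(\mu)$. For every $n\ge1$ there are $O(n)$ points such that each element of the unit ball vanishing at these points has squared $L^2(\mu)$ norm $O(n^{-1}\sum_{j>n}\lambda_j)$. The constants are absolute.

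*Proof of Theorem 1.* By Lemmas 3 and 4, $f=\sum_jf_j\circ U_j$, where $f_j=\int a_j\psi_w\,d\mu$ and $\|a_j\|_{L^2(\mu)}\lesssim\|f\|_{H^s}$. We approximate each $f_j$ using the units with rotation $U_j$.

**Random units.** A Gaussian $w$, rescaled to lie in $\Omega$, has density
$$\gamma(u)=c\,e^{\sum_ib_iu_i}\Big(\sum_ie^{2u_i}\Big)^{-d/2}\gtrsim e^{-2d|u|}$$
with respect to $\nu$. Put $z=(e^{-M|u|}/\gamma(u))^{1/2}\psi_w$. Then $\mathbb E\,z\otimes z=\Sigma$, and $z$ is a uniformly bounded multiple of the normalized unit $\psi_{w/\|w\|_2}$. Lemma 2 gives $\|(\Sigma+\lambda)^{-1/2}z\|^2\lesssim\lambda^{-p}$.

Choose $\lambda=(C_1\log(m/\delta)/m)^{1/p}$ with $C_1$ large. If $\lambda>1$, then $\alpha=0$ proves (i). Otherwise, apply Chernoff's bound to the rotation labels, and then (F1), conditionally on the labels, to $y=(\Sigma+\lambda)^{-1/2}z$. With probability at least $1-\delta$, every rotation receives $n\ge m/(2J)$ units, and their empirical operator $\widehat\Sigma=\frac1n\sum_\ell z_\ell\otimes z_\ell$ satisfies
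$$\widehat\Sigma+\lambda\succeq\tfrac12(\Sigma+\lambda).$$
This event does not depend on $f$.

The map $S:a\mapsto\int a\psi_w\,d\mu$ satisfies $SS^*=\Sigma$, so $\langle f_j,(\Sigma+\lambda)^{-1}f_j\rangle\le\|a_j\|^2_{L^2(\mu)}$. With $v=(\widehat\Sigma+\lambda)^{-1}f_j$, we get
$$f_j-\frac1n\sum_\ell\langle z_\ell,v\rangle z_\ell=\lambda v,\qquad
\frac1n\sum_\ell\langle z_\ell,v\rangle^2+\lambda\|v\|^2=\langle f_j,v\rangle\le2\|a_j\|_{L^2(\mu)}^2 .$$
The error is therefore $O(\lambda^{1/2}\|f\|_{H^s})$, and the coefficients of the normalized units have Euclidean norm $O(m^{-1/2}\|f\|_{H^s})$. Summing over $j$ proves (i), since $1/(2p)=s/(d-1)$.

**Chosen units.** Apply (F2) to the space of functions $w\mapsto\langle e,\psi_w\rangle$, $e\in L^2(\sigma)$, with the quotient norm. Its squared singular values are the eigenvalues of $\Sigma$. By Lemma 2, there are $O(n)$ units such that every unit vector $e$ orthogonal to them satisfies $\|S^*e\|_{L^2(\mu)}\lesssim n^{-s/(d-1)}$.

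Since $\langle e,f_j\rangle=\langle S^*e,a_j\rangle$, each $f_j$ is within $O(n^{-s/(d-1)}\|f\|_{H^s})$ of their span. Use these units with each of the $J$ rotations, taking $n$ to be a small constant fraction of $m$. This proves (ii) for $r=s$, as bounded $m$ is covered by the constant.

For $r<s$, apply this case to $f_R=\sum_{n\le R}\Pi_nf$ with $R=m^{1/(d-1)}$, and use
$$\|f-f_R\|\lesssim R^{-r}\|f\|_{H^r},\qquad\|f_R\|_{H^s}\lesssim R^{s-r}\|f\|_{H^r}. \qquad ∎$$

## Appendix B. Proof of Theorem 2

**Lemma 5 (Spectrum of One Unit).** *Let $\phi=\phi(\cdot,W)$, where $\{w_1,\dots,w_q\}$ has diameter 1. For integers $n\ge2$ and $R\ge1$,*
$$\|\Pi_n\phi\|\lesssim n^{-2},\qquad\sum_{n>R}\|\Pi_n\phi\|^2\gtrsim R^{-3}.$$

*Proof. Upper bound.* The function $\phi$ is the support function of the convex hull of the pool. Its gradient jumps by an edge vector across the normal cone of that edge. So $(\Delta_{\mathbb S}+d-1)\phi$ is a sum of at most $q^2$ measures. Each is an edge length times surface measure on a set $K$, where $K$ is an intersection of at most $q$ hemispheres of an equator.

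The operator $\Delta_{\mathbb S}+d-1$ has eigenvalue $-(n-1)(n+d-1)$ on $\mathcal H_n$. It thus suffices to show that $|\int_KY|\lesssim1$ for $Y\in\mathcal H_n$ with $\|Y\|=1$.

Let the equator be $\{t=0\}$, where $t$ is a coordinate function. Let $X=\nabla t$ be its spherical gradient, and let $\lambda=n(n+d-2)$. Since $\nabla X=-t\,\mathrm{Id}$,
$$\operatorname{div}\big[(\lambda Y^2-|\nabla Y|^2)X+2\langle X,\nabla Y\rangle\nabla Y\big]=-(d-1)t(\lambda Y^2-|\nabla Y|^2)-2t|\nabla Y|^2 .$$
Integrate over $\{t>0\}$. Writing $\nabla'$ for the gradient along the equator, we obtain
$$\int_{t=0}\big(\lambda Y^2-|\nabla'Y|^2+\langle X,\nabla Y\rangle^2\big)\lesssim\lambda .$$
Expand the restriction of $Y$ as $\sum_{j\le n}Z_j$ in harmonics of the equator. Then
$$\sum_{j\le n}\big(\lambda-j(j+d-3)\big)\|Z_j\|^2\lesssim\lambda .$$
The weights are at least $\lambda/2$ for $j\le n/2$, and at least $n$ for all $j\le n$. So the part of the restriction in degrees up to $n/2$ has norm $O(1)$, and the rest has norm $O(n^{1/2})$.

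It remains to show that the part of $\mathbf 1_K$ in degrees above $n/2$ has norm $O(n^{-1/2})$. The function $\zeta=(1-n\operatorname{dist}(\cdot,K))_+$ differs from $\mathbf 1_K$ only within distance $1/n$ of the bounding great spheres. Thus $\|\zeta-\mathbf 1_K\|^2\lesssim1/n$ and $\|\nabla'\zeta\|^2\lesssim n$. The gradient bound shows that the part of $\zeta$ in degrees above $n/2$ has squared norm $O(1/n)$, as required.

*Lower bound.* The measure $\sigma$ is the average of the uniform measures on great circles. On such a circle, $\sum_{n\le R}\Pi_n\phi$ is a trigonometric polynomial of degree at most $R$. The restriction $h$ of $\phi$ is the support function of a possibly degenerate polygon. Hence $h''+h=\sum_ea_e\delta_{t_e}$, with at most $q$ terms and $a_e\ge0$.

Put $S_j=\sum_ea_ee^{-\mathrm ijt_e}$. Then $|S_j|\le S_0$, and $\widehat h(j)=S_j/(2\pi(1-j^2))$ for $|j|\ge2$. Positivity of the Fejér kernel gives
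$$\sum_{|j|<N}|S_j|^2\ge N\sum_ea_e^2\ge NS_0^2/q .$$
With $N=4qR$, the terms with $|j|>R$ contribute at least $(2R-1)S_0^2$. Therefore $\sum_{|j|>R}|\widehat h(j)|^2\gtrsim R^{-3}S_0^2$.

The perimeter $S_0$ is at least twice the length of the projection of a fixed unit vector $w_i-w_{i'}$ onto the plane of the circle. So the average of $S_0^2$ over circles is at least $8/d$. ∎

*Proof of Theorem 2.* Project the target and the features onto $\mathcal H_1^\perp$. This cannot increase the error. We may then assume that $f\perp\mathcal H_1$ and $\|f\|=1$.

Pools of diameter zero now give the zero feature. If they occur almost surely, the claim is trivial. Otherwise replace each of them by an independent draw conditioned on positive diameter, which can only enlarge the span. After dividing by the diameters, we have i.i.d. rotation-invariant features $z_\ell$ that satisfy $\|z_\ell\|\le1$ and the bounds of Lemma 5. Let
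$$V_m=\operatorname{span}(z_1,\dots,z_m),\qquad \delta_m=\operatorname{dist}(z_m,V_{m-1}),\qquad e_m=\mathbb E\operatorname{dist}^2(f,V_m).$$

**A new feature is far from the old span.** Let $Q$ be the projection onto degrees above $R$. By Schur's lemma, $\mathbb E[Qz_m\otimes Qz_m]$ acts on $\mathcal H_n$, $n>R$, as the scalar
$$\mathbb E\|\Pi_nz_m\|^2/\dim\mathcal H_n\lesssim R^{-d-2}.$$
Let $X$ be the squared norm of the projection of $Qz_m$ onto $QV_{m-1}$. Independence gives $\mathbb EX\lesssim mR^{-d-2}$, and Lemma 5 gives $\delta_m^2\ge cR^{-3}-X$. By Markov's inequality,
$$\mathbb P\big(\delta_m^2<cR^{-3}/2\big)\lesssim mR^{1-d}\qquad\text{for all integers }R\ge1 .$$
Thus $\mathbb P(\delta_m^{-2}>t)\lesssim\min(1,mt^{-(d-1)/3})$. Since $d\ge5$, this tail is integrable, and
$$\mathbb E\,\delta_m^{-2}\lesssim m^{3/(d-1)} .\tag{5}$$
In particular, the features are almost surely linearly independent.

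**Leaving one feature out.** Write the projection of $f$ onto $V_m$ as $\sum_\ell\alpha_\ell z_\ell$. Removing $z_m$ increases the squared error by exactly $\alpha_m^2\delta_m^2$. Exchangeability and Cauchy–Schwarz give
$$1-e_m=m\,\mathbb E\big[\alpha_m\langle z_m,f\rangle\big]\le m\,(e_{m-1}-e_m)^{1/2}\big(\mathbb E\,\delta_m^{-2}\big)^{1/2}.$$
If $e_m>1/2$, there is nothing to prove. Otherwise $e_j\le1/2$ for all $j>m$, and the last display with (5) yields $e_{j-1}-e_j\gtrsim j^{-2-3/(d-1)}$. Summing over $m<j\le2m$ gives $e_m\gtrsim m^{-1-3/(d-1)}$. ∎

## Appendix C. Proof of Theorem 3

Let $g=\sum_{\ell\le m}\alpha_\ell\phi(\cdot,W^\ell)$. Constants in this appendix may depend on $f$.

**Fourier support of the network.** The identity $\min_jy_j=\sum_{I\ne\emptyset}(-1)^{|I|+1}\max_{j\in I}y_j$ gives
$$\phi(-x,W)=\sum_{I\neq\emptyset}(-1)^{|I|}\max_{j\in I}\langle w_j,x\rangle .$$
The term with $|I|=q$ cancels in $\phi^\flat$. So $g^\flat$ is a combination of at most $2^qm$ maxima, each of at most $q-1$ linear forms.

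After subtracting one of its forms, each maximum depends only on the projection of $x$ onto a subspace of dimension at most $q-2$. Linear functions have Fourier support at the origin. The distribution $\widehat{g^\flat}$ is therefore supported on a union of at most $2^qm$ such subspaces.

**A test function.** The function $f^\flat$ is homogeneous and smooth away from the origin, so $\widehat{f^\flat}$ is smooth away from the origin [17, Theorem 7.1.18]. It does not vanish identically there, since otherwise $f^\flat$ would be a polynomial and hence linear. Choose a closed cube $Q\not\ni0$ and a unimodular $\omega$ with $\operatorname{Re}(\omega\widehat{f^\flat})\ge c>0$ on $Q$.

Divide $Q$ into $n^d$ equal cubes. A subspace of dimension at most $q-2$ meets $O(n^{q-2})$ of them. Take $n=\lceil Cm^{1/(d-q+2)}\rceil$ with $C$ large, so that at least half of the cubes meet none of the subspaces.

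Place a rescaled copy of a fixed nonnegative smooth bump of height one inside each of these cubes, and let $\eta$ be their sum. Then
$$\int\eta\gtrsim1,\qquad\|\partial^\kappa\eta\|_{L^2(\mathbb R^d)}\lesssim n^{|\kappa|}\quad(|\kappa|\le d+2),\qquad\langle\widehat{g^\flat},\eta\rangle=0 .$$

**Comparing norms.** Put $e=f^\flat-g^\flat$. By Cauchy–Schwarz,
$$1\lesssim\Big|\int_{\mathbb R^d}e\,\widehat\eta\,dx\Big|\le\big\|(1+|x|/n)^{-d-2}e\big\|_{L^2(\mathbb R^d)}\,\big\|(1+|x|/n)^{d+2}\widehat\eta\big\|_{L^2(\mathbb R^d)} .$$
The second factor is $O(1)$ by Plancherel's theorem. Since $e$ is 1-homogeneous, the first factor is a constant times $n^{(d+2)/2}\|e\|$. Finally, $f\mapsto f^\flat$ is an orthogonal projection, so
$$\|f-g\|\ge\|e\|\gtrsim n^{-(d+2)/2}\gtrsim m^{-\frac{d+2}{2(d-q+2)}}=m^{-\frac12-\frac q{2(d-q+2)}} .\qquad ∎$$
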